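# TRAFFIC CAPACITY OF A WDM EPON WITH LIMITED WAVELENGTH AVAILABILITY UNDER COMPENSATED GATE-DRIVEN SCHEDULING

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The upstream capacity of a WDM EPON under GATE-driven round robin is known when every network unit can use all wavelengths at once. We extend the formula to any mixture of fixed and tunable transmitters, retaining grant limits, switch overheads and delayed reports. The scheduler is a round robin in which missed turns are made up later. Under full availability it is ordinary round robin. For stationary ergodic traffic we determine the stability region up to its boundary. For independent renewal traffic with unbounded interarrival times, our condition is necessary and sufficient. We also obtain pathwise backlog bounds and the growth rate of every queue in overload. An example shows that the loads no longer determine stability if missed turns are dropped. Finally, for fixed transmitters and an arbitrary cycle on each wavelength, we give a sufficient stability condition that is sharp in a worst-case sense when reports are instantaneous.

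## 1. INTRODUCTION

In an Ethernet passive optical network (EPON), $N$ optical network units (ONUs) share the upstream fiber to an optical line termination (OLT). With wavelength division multiplexing (WDM), the fiber carries $L$ wavelengths. The OLT learns of backlogs through REPORT messages and assigns transmission times through GATE messages. Each assignment, or visit, has limited length and costs an overhead even if the queue is empty. The network is thus a multi-server polling system.

Antunes, Fricker, Robert and Roberts [1] introduced GATE-driven scheduling, which keeps the wavelengths busy whatever the propagation times. Their main result [1, Propositions 3 and 5] assumes *full availability*: every ONU can transmit on all wavelengths simultaneously. If ONU $i$ has load $\rho_i$ and grant limit $d_i$, and $S$ is the overhead per cycle, the stability condition is

$$\sum_j\rho_j+S\max_i\frac{\rho_i}{d_i}<L. \tag{1}$$

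Cheaper ONUs have only a few fixed or tunable transmitters. The capacity of such hybrid networks with limited grants is left open in [1], even for three ONUs with tunable transmitters and two wavelengths.

With limited availability, an ONU may be unable to take its turn, and the scheduler must specify what happens to that turn. We show that the capacity can be computed exactly, for every hybrid network, if the turn remains owed to the ONU. Let $r(J)$ be the largest number of wavelengths that a set $J$ of ONUs can use at once, and let $\Delta_j$ be the overhead of a visit to ONU $j$. With equal polling weights, the condition is that for each $i$ there is a set $K\not\ni i$ such that

$$\sum_{j\in J}\Big(\rho_j+\frac{\rho_i}{d_i}\Delta_j\Big)<r(J\cup K)-r(K)\quad\text{whenever } i\in J,\ J\cap K=\emptyset .$$

Theorem 1 shows that this is sufficient for all stationary ergodic traffic, and necessary except possibly on the boundary of the region. The boundary is unstable for independent renewal traffic with unbounded interarrival times. Under full availability, both the scheduler and the condition reduce to those of [1].

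**Related work.** Conditions of type (1) for several servers go back to Fricker and Jaibi [9] and Down [7]. Down also treats limits on the number of servers at a queue, when service per visit is unlimited. For server limits combined with grant limits, the authors of [1] derive capacity formulas in [2] under a mean field assumption, which they justify for a Markovian model without overhead. Antunes, Fricker and Roberts [3] pose this combination as an open problem and offer a conjecture supported by simulation. Our exact formula holds at every network size, but it concerns polling with compensation and does not decide that conjecture. Brandt and Brandt [4] give separate necessary and sufficient conditions for a related processor sharing model. Polling systems whose stability depends on more than mean values are known, see Chernova, Foss and Kim [5].

Several of our ingredients are classical. Serving the user with the smallest counter is the principle of fair queueing. Khamse-Ashari, Lambadaris and Zhao [11] apply it to servers with eligibility constraints, in a model without polling overhead where counters measure work. Compensation of lagging users is familiar from wireless scheduling [12]. The rates in Section 4 come from the water-filling construction of lexicographically optimal flows and bases [13, 10], and we use fluid limits in the manner of [6]. The main new step is a Lyapunov function that controls counters and backlogs together.

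Section 2 sets out the model and Section 3 defines the scheduler. Section 4 proves the capacity theorem and specializes it. Section 5 examines scheduling without compensation.

## 2. WDM EPON ARCHITECTURE

Write $E=\{1,\dots,N\}$. For a vector $z$ and $J\subseteq E$, write $z(J)=\sum_{j\in J}z_j$.

2.1. **Technology.** Each ONU has finitely many transmitters, and at least one. Each transmitter has a nonempty *range* of wavelengths and uses one of them at a time. A set of transmitters is *matchable* if its members can be placed on distinct wavelengths within their ranges.

Let $r(J)$ be the largest size of a matchable set of transmitters belonging to ONUs in $J$. Matchable sets are the independent sets of a matroid [8]. Hence every maximal matchable set of transmitters of $J$ has size $r(J)$, and $r$ is nondecreasing and submodular:

$$r(J\cup K)+r(J\cap K)\le r(J)+r(K).$$

The network is *banded* if any two ranges are equal or disjoint. This covers the three architectures analyzed in [1]: full availability, partial sharing with fixed transmitters, and fully tunable transmitters.

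2.2. **Grants and reports.** Time is measured at the OLT receiver. A GATE-driven OLT fixes each visit a constant offset before it begins, knowing the lengths of all earlier visits. It can therefore start one visit exactly when another ends [1, Propositions 1 and 4]. As in [1], we assume that the downstream channel can carry the GATEs and that grants can be filled exactly.

A visit to ONU $j$ holds one transmitter and one wavelength, without interruption, for its grant plus an overhead $\Delta_j>0$. The grant is at most $d_j\in(0,\infty)$. Put $D=\max_j(d_j+\Delta_j)$.

Let $A_j(t)$ be the work that has arrived at ONU $j$ by time $t$, including a deterministic initial backlog. Let $G_j(t)$ be the sum of the grants of its visits started by time $t$. The backlogs are $W_j=A_j-G_j$ and $W=\sum_jW_j$.

When it schedules time $t$, the OLT knows of an amount of work $\hat A_j(t)\le A_j(t)$, nondecreasing in $t$. A visit is granted all known work not yet granted, up to $d_j$. Write $R_j=\hat A_j-G_j$ and $R=\sum_jR_j$. Every visit carries a REPORT, so there is a constant $\delta$ such that

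$$\text{if a visit to $j$ starts at } u\ge\delta,\text{ then }\hat A_j(u+\delta)\ge A_j(u-\delta). \tag{2}$$

Neither reports nor scheduling decisions anticipate future arrivals.

2.3. **Traffic.** Fix loads $\rho_j>0$. Our pathwise bounds use the burstiness

$$Z_\varepsilon(t)=\max_j\sup_{0\le s\le t}\big(|A_j(t)-A_j(s)-\rho_j(t-s)|-\varepsilon(t-s)\big),\qquad\varepsilon>0.$$

If $A_j(t)/t\to\rho_j$ for all $j$, then $Z_\varepsilon(t)=o(t)$.

Traffic is *stationary ergodic* if each $A_j$ has stationary ergodic increments with rate $\rho_j$. The streams may be dependent. The family $(Z_\varepsilon(t))_{t\ge0}$ is then tight. Indeed, extend stream $j$ to negative times and take the supremum over all $s\le t$. The result is finite by the ergodic theorem, and its law does not depend on $t$.

By *renewal traffic* we mean the special case of independent stationary compound renewal streams whose interarrival laws have unbounded support. Poisson traffic is an example.

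The network is *stable* if $(W(t))_{t\ge0}$ is tight.

## 3. COMPENSATED GATE-DRIVEN SCHEDULING

3.1. **Algorithm.** Give ONU $j$ a weight $w_j>0$, its intended relative polling frequency, and put

$$S_j=w_j\Delta_j,\qquad m_j=w_jd_j,\qquad \beta_j=\rho_j/m_j .$$

The OLT keeps a counter $n_j$, initially zero, that increases by $1/w_j$ at the start of each visit to $j$. A visit may occasionally be prolonged by silent *padding*. This counts as overhead, so each unit of padding adds $1/S_j$ to $n_j$. If $B_j(t)$ is the wavelength time held by $j$ in $[0,t]$, then

$$|B_j(t)-S_jn_j(t)-G_j(t)|\le LD. \tag{3}$$

Put $\kappa=L/\min_jw_j$. A set $J$ *lags* at time $t$ if $n_j(t)+\kappa<n_k(t)$ for all $j\in J$ and $k\notin J$. In particular, $E$ always lags.

*Compensated round robin* consists of three rules. Ties are broken by ONU index.

- **Release.** When a visit ends, its wavelength goes at once to the ONU with the smallest counter among those with a free transmitter able to use it. The transmitter just released counts as free. Simultaneous releases are treated one at a time, in a fixed order.
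- **Start.** At time 0 and after each pause, transmitters are selected one by one. Among the ONUs that can add a transmitter while keeping the selection matchable, the one with the smallest counter does so and is charged for a visit. When no addition is possible, the selected visits begin.
- **Inspection.** Inspections occur at times $c_0=0$ and $c_{k+1}=c_k+2D+\log(1+R(c_k))$. Suppose that, for some $k\ge1$, a set $J$ has lagged throughout $[c_k-D,c_k]$ and holds fewer than $r(J)$ wavelengths at $c_k$. Then a *pause* is called: the release rule is suspended, and the visits in progress are padded until the last of them ends.

A pause lasts at most $D$. Its purpose is to move a tunable transmitter off a wavelength that another lagging ONU needs. Lagging sets are nested, so an inspection examines at most $N$ sets.

3.2. **Efficiency.** We need lagging sets to receive all the capacity they can use. For a function $\eta\ge0$, consider the property

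$$\sum_{j\in J}\big(B_j(t)-B_j(s)\big)\ge r(J)\Big(t-s-\sup_{[s,t]}\eta\Big)\quad\text{if $J$ lags throughout }[s,t]. \tag{4}$$

Call a scheduler *fair* if it never pads and satisfies (4) with a constant $\eta$ independent of the traffic. Put

$$Y_\varepsilon(t)=\sup_{0\le s\le t}\big(\eta(s)-\varepsilon(t-s)\big).$$

**Proposition 1.** *On a banded network, compensated round robin never pauses and is fair. On any network, it satisfies (4) with $\eta(t)$ equal to twice the length of the inspection interval containing $t$. For this $\eta$ and every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that*

$$Y_\varepsilon(t)\le C_\varepsilon\big(1+\log(1+W(t))\big). \tag{5}$$

*Proof.* At most $L$ visits start at one instant. So, if $J$ lags at that instant, its members have smaller counters than all other ONUs in every decision taken then. It follows that a wavelength released by a member of $J$ stays in $J$. It also follows that the start rule first selects a maximal matchable set of transmitters of $J$, giving $J$ exactly $r(J)$ wavelengths. Thus, once $J$ holds $r(J)$ wavelengths, it does so for as long as it lags.

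Suppose the network is banded, no pause has yet been called, and $J$ lags on $[u-D,u]$. Consider a band of $\ell$ wavelengths in which $J$ has $h$ transmitters and the whole network has $h'$. Exactly $\min(\ell,h')$ of these wavelengths are busy, and each of them is released during $(u-D,u]$. If one is given to an ONU outside $J$, then all $h$ transmitters of $J$ are busy at that moment, and $J$ keeps their wavelengths. Otherwise $J$ ends up with every busy wavelength of the band. In both cases $J$ holds $\min(\ell,h)$ wavelengths of the band at time $u$. These numbers sum to $r(J)$. Hence no pause is ever called, and (4) holds with $\eta=D$.

On a general network, let $J$ lag from time $s$ on, and let $c$ be the first inspection after $s+D$. Either $J$ holds $r(J)$ wavelengths at $c$, or a pause gives it that many by time $c+D\le s+\eta(s+D)$. This proves (4), which is trivial when $t<s+D$.

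Finally, if $c\le s\le t$ and $c$ is the last inspection up to $s$, then $R(c)\le W(c)\le W(t)+L(t-c+D)$. Consequently

$$\eta(s)\le4D+2\log\big(1+W(t)+L(t-s+\eta(s)+D)\big).$$

Now (5) follows from $\log(1+a+b)\le\log(1+a)+\log(1+b)$ and $\log(1+b)=o(b)$ as $b\to\infty$. □

Under full availability with unit weights, the rules visit $1,\dots,N$ cyclically. This is the scheduler of [1, Section 4.1.2]. The scheduler of [1, Section 4.1.1], with one round robin per wavelength, is also fair. It keeps all wavelengths busy, and its counters differ by at most $L$, so no nonempty proper subset lags.

## 4. CAPACITY OF A HYBRID WDM PON

4.1. **Traffic capacity.** An ONU whose counter grows at rate $x$ can be expected to occupy

$$f_j(x)=S_jx+\min(\rho_j,m_jx)$$

wavelengths on average. Raise the arguments of all the $f_j$ together from zero. Freeze the argument of $f_j$ as soon as $j$ belongs to a set $J$ whose total occupation equals $r(J)$. Let $v_j>0$ be the frozen value, and put $y_j=f_j(v_j)$.

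By construction $y(J)\le r(J)$ for all $J$. Call $J$ *tight* if equality holds. By submodularity, unions and intersections of tight sets are tight. Therefore

$$\{j:v_j\le x\}\text{ is tight for every }x. \tag{6}$$

Define the set of underloaded ONUs by

$$U=\{j:\rho_j<m_jv_j\}=\{j:\beta_j<v_j\}.$$

**Lemma 1.** *We have $U=E$ if and only if, for every $i$, there is a set $K\subseteq E\setminus\{i\}$ such that*

$$\rho(J)+\beta_iS(J)<r(J\cup K)-r(K)\quad\text{for all $J$ with } i\in J\subseteq E\setminus K. \tag{7}$$

*Proof.* Suppose $U=E$ and take $K=\{j:v_j\le\beta_i\}$. This set is tight and omits $i$. For $j\notin K$ we have $y_j=\rho_j+S_jv_j>\rho_j+S_j\beta_i$. Since $y(J)\le r(J\cup K)-r(K)$, we obtain (7).

Suppose $i\notin U$. Then the tight set $H=\{j:v_j\le\beta_i\}$ contains $i$. Given any $K\not\ni i$, take $J=H\setminus K$. Then

$$r(J\cup K)-r(K)\le r(H)-r(H\cap K)\le y(J)\le\rho(J)+\beta_iS(J),$$

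so (7) fails. □

We refer to the condition of Lemma 1 as the *capacity condition*.

**Theorem 1.** *Consider any network of Section 2, under compensated round robin or under any fair scheduler.*

*(i) On every path with $A_j(t)/t\to\rho_j$ for all $j$,*

$$n_j(t)/t\to v_j,\qquad W_j(t)/t\to(\rho_j-m_jv_j)^+ .$$

*(ii) There are constants $\varepsilon,C>0$ such that, on every path and for all $t$,*

$$\sum_{j\in U}W_j(t)\le C\big(1+W(0)+Z_\varepsilon(t)+\log(1+W(t))\big). \tag{8}$$

*The logarithm can be omitted if the scheduler is fair or if $U=E$.*

*(iii) With stationary ergodic traffic, the network is stable if the capacity condition holds, and unstable if $\rho_j>m_jv_j$ for some $j$. With renewal traffic as defined in Section 2.3, it is stable if and only if the capacity condition holds.*

For stationary ergodic traffic, only boundary loads are left undecided. Indeed, suppose $\rho_j\le m_jv_j$ for all $j$. The first half of the proof of Lemma 1, with $K=\{j:v_j<v_i\}$, shows that $\theta\rho$ satisfies the capacity condition for every $0<\theta<1$.

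Part (ii) also gives local stability. Under a fair scheduler and stationary ergodic traffic, the backlogs in $U$ are tight even when other ONUs are overloaded.

4.2. **Proof of Theorem 1.** The difficulty is that counters and backlogs interact. An ONU with a large backlog makes long visits, so its counter and those of its competitors may fall behind. Their later compensation can then create backlogs elsewhere.

4.2.1. *Fluid limits.* For a vector $\lambda\ge0$, let

$$\omega_\lambda(s,h)=\sup_{0\le u\le h}\Big(\max_j|A_j(s+u)-A_j(s)-\lambda_ju|+\eta(s+u)\Big).$$

Consider a sequence of sample paths indexed by $q$, with starting times $s_q$, scales $x_q\to\infty$ and horizons $\tau_q\to\tau<\infty$, such that $\omega_\lambda(s_q,\tau_qx_q)=o(x_q)$. Evaluate each process at time $s_q+x_qt$ and divide it by $x_q$.

Over an interval of length $h$, both $n_j$ and $G_j$ increase by $O(1+h)$. Along a subsequence, their rescaled increments from $s_q$ therefore converge uniformly to nondecreasing Lipschitz functions $\bar n_j$ and $\bar G_j$. We may also assume that the rescaled initial values of all $W_j$ and all $n_j-n_k$ converge in the extended reals. These quantities then converge at every $t$, and an infinite limit stays infinite. We call the result a *fluid limit with input $\lambda$*.

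Write $\bar W_j$ for the limiting backlog. Say that $j$ is *below* $k$ at time $t$ if the rescaled difference $n_j-n_k$ has a strictly negative limit there. Primes denote time derivatives. All statements about them refer to *regular* times, the interior times at which the finitely many Lipschitz functions involved are differentiable. Put $b_j=S_j\bar n_j'+\bar G_j'$.

**Lemma 2.** *At every regular time:*

*(a) $b(J)\le r(J)$ for all $J$, with equality if every member of $J$ is below every nonmember;*

*(b) $\bar G_j'\le m_j\bar n_j'$, with equality if $\bar W_j>0$; and $\bar G_j'=\lambda_j$ if $\bar W_j=0$.*

*Proof.* By (3), $b_j$ is the limiting rate of $B_j$, which gives the inequality in (a). If every member of $J$ is below every nonmember at $t$, then for large $q$ the set $J$ lags on a fixed rescaled neighborhood of $t$. Equality follows from (4).

The inequality in (b) is the grant limit. If $\bar W_j(t)=0$, then $\bar W_j$ has a minimum at $t$, so $\lambda_j-\bar G_j'=0$.

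Suppose $\bar W_j(t)>0$. There are $\alpha>0$ and $0<t_1<t<t_2$ such that, for large $q$,

$$A_j(s_q+x_qt_1-\delta)-G_j(s_q+x_qt_2)\ge\alpha x_q .$$

Consider the interval $[s_q+x_qt_1,s_q+x_qt_2]$. Until $\delta$ after the first visit to $j$ that starts in this interval, $n_j$ and $G_j$ increase by $O(1)$. From then on $R_j\ge\alpha x_q$, by (2). Every grant to $j$ is then $d_j$. Any pauses are at least $\log(\alpha x_q)$ apart, so padding totals $o(x_q)$. Hence $\bar G_j$ and $m_j\bar n_j$ have the same increments on $[t_1,t_2]$. □

4.2.2. *The Lyapunov function.* Let $T_k$ be the smallest tight set containing $k$. By (6), $v_j\le v_k$ for all $j\in T_k$. Put $a_j=S_j$ for $j\in U$ and $a_j=S_j+m_j$ otherwise, so that

$$r(E)=y(E)=\sum_ja_jv_j+\rho(U). \tag{9}$$

Define

$$M_k=\max_{j\in T_k}n_j,\qquad \Phi=\sum_ka_k(M_k-n_k)+\sum_{j\in U}W_j .$$

Thus $\Phi$ charges ONU $k$ only for falling behind members of $T_k$. Other differences between counters may grow freely. In a fluid limit with $\bar\Phi(0)<\infty$, the rescaled $\Phi$ and the rescaled increments of $M_k$ converge uniformly to Lipschitz functions $\bar\Phi$ and $\bar M_k$.

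**Lemma 3.** *There is $\gamma>0$ such that every fluid limit with input $\rho$ and $\bar\Phi(0)<\infty$ satisfies*

$$\bar\Phi'\le\sum_ka_k(\bar M_k'-v_k),\qquad \bar M_k'\le v_k\ \text{ for all }k, \tag{10}$$

*and $\bar\Phi(t)\le(\bar\Phi(0)-\gamma t)^+$.*

*Proof.* For $j\in U$ we have $a_j\bar n_j'-\bar W_j'=b_j-\rho_j$. For $j\notin U$, Lemma 2(b) gives $a_j\bar n_j'\ge b_j$. Hence

$$\bar\Phi'\le\sum_ka_k\bar M_k'+\rho(U)-b(E).$$

Since $b(E)=r(E)$, the first inequality in (10) follows from (9).

Fix $k$ and a regular time, and put $\mu=\bar M_k'$. Let $H\ne\emptyset$ be the set of members of $T_k$ that attain the maximum in the limit. For $j\in H$, the limit of $M_k-n_j$ is nonnegative and vanishes at this time, so $\bar n_j'=\mu$. By Lemma 2(b), $b_j\ge f_j(\mu)$ for $j\in H$.

Let $J$ be the set of all ONUs below the members of $H$. It contains $T_k\setminus H$ and is disjoint from $H$. Lemma 2(a) gives $b(J)=r(J)$. By submodularity and tightness of $T_k$,

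$$b(H)\le r(J\cup H)-r(J)\le r(T_k)-r(T_k\setminus H)=y(H)-\sigma,$$

where $\sigma=r(T_k\setminus H)-y(T_k\setminus H)\ge0$. As $v_j\le v_k$ on $H$, we obtain

$$\sum_{j\in H}f_j(\mu)\le b(H)\le\sum_{j\in H}f_j(v_k)-\sigma. \tag{11}$$

The $f_j$ are strictly increasing, so $\mu\le v_k$. This proves (10).

Put $\Lambda=\sum_j(S_j+m_j)$, and note that $f_j$ has Lipschitz constant $S_j+m_j$. Choose $\sigma_0>0$ smaller than every positive value of $r(J)-y(J)$ and than $m_jv_j-\rho_j$ for every $j\in U$. If $\bar\Phi>0$, then some $k$ is in one of two cases.

- *$k\notin H$.* Then $T_k\setminus H$ is a proper subset of $T_k$ containing $k$, so it is not tight. Thus $\sigma\ge\sigma_0$, and (11) gives $\Lambda(v_k-\mu)\ge\sigma_0$.
- *$k\in H\cap U$ and $\bar W_k>0$.* Then
$$b_k=(S_k+m_k)\mu\ge f_k(v_k)+\sigma_0-(S_k+m_k)(v_k-\mu).$$
The other $j\in H$ satisfy $b_j\ge f_j(v_k)-(S_j+m_j)(v_k-\mu)$. Summing and using (11), we again get $\Lambda(v_k-\mu)\ge\sigma_0$.

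By (10), $\bar\Phi'\le-\gamma$ whenever $\bar\Phi>0$, with $\gamma=\sigma_0\min_ka_k/\Lambda$. □

4.2.3. *A pathwise bound.* The next lemma transfers the fluid estimate to the actual network without any Markov assumption.

**Lemma 4.** *Let $\Psi$ be $\Phi$ or $W$. Suppose that, for some $\gamma>0$, every fluid limit with input $\rho$ and $\bar\Psi(0)<\infty$ satisfies $\bar\Psi(t)\le(\bar\Psi(0)-\gamma t)^+$. Then there are $\varepsilon,C>0$ such that, on every path,*

$$\Psi(t)\le C\big(1+\Psi(0)+Z_\varepsilon(t)+Y_\varepsilon(t)\big).$$

*Proof.* There is $\alpha>0$ with the following property. If $x\ge1/\alpha$, $\Psi(s)\le x$, $0\le h\le x/\gamma$ and $\omega_\rho(s,h)\le\alpha x$, then

$$\Psi(s+h)<(\Psi(s)-\gamma h)^++x/4. \tag{12}$$

Otherwise, counterexamples with $\alpha=1/q$ would have a fluid limit contradicting the hypothesis.

Take $\varepsilon=\alpha\gamma/12$ and fix $t$. Suppose that

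$$x_0:=\Psi(t)\ge\max\big\{1/\alpha,\ 2\Psi(0),\ (2Z_\varepsilon(t)+Y_\varepsilon(t))/\alpha\big\}.$$

Put $x_k=2^kx_0$, $u_0=t$ and $u_k=(u_{k-1}-x_k/\gamma)^+$. Since $t-u_k\le2x_k/\gamma$, for $k\ge1$ we have

$$\omega_\rho(u_k,u_{k-1}-u_k)\le2Z_\varepsilon(t)+Y_\varepsilon(t)+3\varepsilon(t-u_k)\le\alpha x_k .$$

Assume $\Psi(u_{k-1})\ge x_{k-1}$, as is true for $k=1$. If $u_k=0$, then $\Psi(u_k)\le x_k/4$, and (12) gives $\Psi(u_{k-1})<x_k/2$, a contradiction. If $u_k>0$ and $\Psi(u_k)\le x_k$, then (12) gives $\Psi(u_{k-1})<x_k/4$, again a contradiction. So $u_k>0$ and $\Psi(u_k)>x_k$.

By induction $u_k>0$ for all $k\ge1$, which is impossible. Thus $\Psi(t)$ is smaller than the displayed maximum. □

4.2.4. *Parts (i) and (ii).* We have $\Phi(0)\le W(0)+O(1)$. Lemmas 3 and 4, with (5), show that $\Phi(t)$ is bounded by the right side of (8). For a fair scheduler $Y_\varepsilon$ is constant, so no logarithm appears. If $U=E$, the left side of (8) is $W(t)$ and absorbs the logarithm. This proves (ii).

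Suppose $A_j(t)/t\to\rho_j$ for all $j$. Then $W(t)=O(t)$ and $Z_\varepsilon(t)=o(t)$, so $\Phi(t)=o(t)$. Take any fluid limit of this path with $s_q=0$ and $\tau=1$. It has $\bar\Phi\equiv0$, hence $\bar M_k=\bar n_k$, and (10) forces $\bar n_k'=v_k$ for every $k$.

By Lemma 2(b), $\bar W_j'\ge\rho_j-m_jv_j$, with equality when $\bar W_j>0$. Since $\bar W_j(0)=0$, we get $\bar W_j(t)=(\rho_j-m_jv_j)^+t$. All such fluid limits agree, which proves (i).

4.2.5. *Part (iii).* The statements for stationary ergodic traffic follow from (i), (ii) and the tightness of $Z_\varepsilon$. It remains to prove instability for renewal traffic when $\rho_i=m_iv_i$ for some $i$.

The unused allowance $V=m_in_i-G_i$ is nondecreasing and is bounded by a constant times $1+t$. By (i) and dominated convergence,

$$\mathbb E\,V(t)=o(t). \tag{13}$$

We claim that for each $c$ there is $h>0$ such that, if $\Phi(s)+W(s)\le c$ and no work arrives in $(s,s+h]$, then $V(s+h)-V(s)\ge1$.

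Suppose not, and take counterexamples with $h=x_q\to\infty$. On these intervals $W\le c$, so $\eta$ is bounded. Also $G_i$ increases by at most $c$, so $n_i$ increases by at most $(c+1)/m_i$. We obtain a fluid limit with input $0$, with $\bar\Phi(0)=0$ and $\bar n_i\equiv0$.

Let $J$ be the set of ONUs below $i$ at time 0. Since $\bar\Phi(0)=0$, we have $T_k\subseteq J$ for every $k\in J$. So $J$ is a union of tight sets and is tight. At a small regular time $t$, let $J'$ consist of all $j$ such that $i$ is not below $j$. Then $J'\supseteq J\cup\{i\}$, and $b(J')=r(J')$ by Lemma 2(a). For $j\in J'\setminus J$, the function $\bar n_j$ must be constant on $[0,t]$, so $b_j=0$. Therefore

$$y(J)+y_i\le r(J')=b(J')=b(J)\le r(J)=y(J).$$

This contradicts $y_i>0$ and proves the claim.

Now suppose $W$ is tight. The bound of Section 4.2.4 makes $\Phi$ tight. We can choose $c$ so that, at every time $s$, the following event has probability at least $1/2$: $\Phi(s)+W(s)\le c$ and every renewal process has age at most $c$. Let $\xi_j$ be an interarrival time of stream $j$. On this event, the conditional probability given the past that nothing arrives in $(s,s+h]$ is at least

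$$\pi=\prod_j\mathbb P(\xi_j>c+h)>0.$$

The claim yields $\mathbb E\,V(kh)\ge k\pi/2$ for all $k$, contradicting (13). This completes the proof of Theorem 1. □

4.3. **Particular architectures.**

4.3.1. *Full availability and partial sharing.* Under full availability, $r(J)=L$ for all $J\ne\emptyset$. Only $K=\emptyset$ can satisfy (7), and the strongest inequality is the one for $J=E$. With unit weights this is (1). Theorem 1 thus recovers the capacity formula for both schedulers of [1].

With fixed transmitters, let $\mathcal L(J)$ be the set of wavelengths available to some member of $J$. The right side of (7) is then $|\mathcal L(J)\setminus\mathcal L(K)|$. In particular, suppose $\rho(J)<|\mathcal L(J)|$ for all $J\neq\emptyset$, which is the condition for unlimited grants in [1, Proposition 6]. Then the capacity condition holds for all sufficiently large grant limits, and (7) says how large they must be.

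4.3.2. *Tunable transmitters.* Here the subsets can be eliminated.

**Proposition 2.** *Suppose ONU $j$ has $t_j$ fully tunable transmitters, with $\sum_jt_j>L$, and put $\beta=\max_j\beta_j$. The capacity condition is equivalent to*

$$\rho_j\Big(1+\frac{\Delta_j}{d_j}\Big)<t_j\ \text{ for all }j,\qquad \sum_j\min\{t_j,\ \rho_j+\beta S_j\}<L. \tag{14}$$

*Proof.* We have $r(J)=\min\{L,\sum_{j\in J}t_j\}$. The construction of Section 4.1 gives $v_j=\min\{v^*,f_j^{-1}(t_j)\}$, where $v^*$ is the unique solution of $\sum_j\min\{t_j,f_j(v^*)\}=L$. So $U=E$ if and only if $f_j(\beta_j)<t_j$ for all $j$ and $\beta<v^*$. Finally, $f_j(\beta_j)=\rho_j(1+\Delta_j/d_j)$ and $f_j(\beta)=\rho_j+\beta S_j$. □

Section 4.2.2 of [1] asks whether (1), together with the first set of inequalities in (14), suffices for stability. Under compensated round robin with unit weights, it does. If $t_j$, $d_j$ and $\Delta_j$ do not depend on $j$, these natural conditions are equivalent to (14), because the first inequalities imply $\rho_j+\beta S_j<t_j$.

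In general the capacity region is larger. Take $L=2$, $t_j=\Delta_j=w_j=1$, $d=(100,1,1)$ and $\rho=(0.9,0.24,0.24)$. Then (14) holds, with sum $1.96$, while the left side of (1) is $2.1$.

4.3.3. *Choice of weights.* Suitable weights reach every load strictly within the physical limits of the network.

**Proposition 3.** *With stationary ergodic traffic, stability under any scheduler requires*

$$\sum_{j\in J}\rho_j(1+\Delta_j/d_j)\le r(J)\quad\text{for all }J\ne\emptyset.$$

*If these inequalities are strict, compensated round robin with $w_j=\rho_j/d_j$ is stable.*

*Proof.* A visit lasts at least $1+\Delta_j/d_j$ times its grant, and stability implies $G_j(t)/t\to\rho_j$ in probability. This gives necessity. For the stated weights, $\beta_j=1$ and $S_j=\rho_j\Delta_j/d_j$, so (7) holds with $K=\emptyset$. □

## 5. PERFORMANCE WITHOUT COMPENSATION

5.1. **Skipping blocked ONUs.** The periodic polling of [2] passes over an ONU with no free transmitter, and the turn is lost. No condition on the loads can characterize stability under this rule for all stationary ergodic traffic.

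**Proposition 4.** *Let $N=3$ and $L=2$, with one fully tunable transmitter per ONU, $\Delta_j=1$, $d_j=100$ and $\rho=(0.9,0.45,0.45)$. Suppose round robin, with a single cycle or one cycle per wavelength, skips busy ONUs at no cost. There are two stationary ergodic traffic processes, with these loads and the same law at each individual ONU, such that the network started empty has bounded backlog under the first and linearly growing backlog under the second.*

*Proof.* Exactly one ONU is waiting at any time. With one cycle per wavelength, it is served at the next release. With a single cycle, the pointer advances at each release and cannot pass the waiting ONU, which is therefore served by the second release.

Let ONU $j$ receive one batch of size $\rho_jP$ in each period of length $P$, where $P$ is large. A common uniform time shift makes the traffic stationary ergodic. The $O(1)$ terms below do not depend on $P$.

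In the first process, ONUs 1 and 2 receive their batches together, and ONU 3 receives its batch half a period later. While one ONU makes only empty visits, of length 1, neither of the others waits longer than 2. Each of them then clears a batch of size $z$ within time $1.03z+O(1)$. Since $1.03\times0.45<1/2$, induction shows that each of ONUs 2 and 3 finishes its batch before the other receives one. So one of them is always making empty visits, and ONU 1 clears its batch within $0.927P+O(1)<P$. The backlog is bounded.

In the second process, all three batches arrive together. After time $O(1)$, all visits have length 101 and the two wavelengths are released alternately. Both rules then serve the ONUs in rotation, each at rate $200/303$. This lasts at least $0.68P-O(1)$, because $0.68\times200/303<0.45$. In a whole period, ONU 1 is therefore granted at most $0.45P+0.32P+O(1)$, while it receives $0.9P$. Its backlog grows linearly. □

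These loads satisfy (1) and, with unit weights, (14). Compensated round robin is therefore stable under both processes.

5.2. **Separate cycles with fixed transmitters.** Fixed transmitters are never blocked, so each wavelength can run its own cycle, as in [1, Section 4.1.1]. The analysis there requires each ONU to have the same visit frequency on all wavelengths. We now drop this requirement and ask which loads are stable for all traffic.

Wavelength $l$ repeats, without idling, an arbitrary nonempty list of ONUs that have a fixed transmitter on $l$. Repetitions are allowed, and each ONU appears in some list. Let $S^l$ be the total overhead of list $l$, and let $d_{jl}$ be $d_j$ times the number of appearances of $j$ in it. For a matrix $p\in[0,1]^{N\times L}$, define

$$\theta_j(p)=\sum_l\frac{d_{jl}p_{jl}}{S^l+\sum_kd_{kl}p_{kl}} .$$

This is the throughput of ONU $j$ when each ONU $k$ uses a fraction $p_{kl}$ of its allowance on wavelength $l$. Call a row of $p$ *full* if all its entries are 1.

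**Theorem 2.** *For fixed transmitters with separate cycles, consider the condition*

$$\text{no matrix $p$ with a full row satisfies }\theta_j(p)\le\rho_j\text{ for all }j. \tag{15}$$

*(i) If (15) holds, there are $\varepsilon,C>0$ such that $W(t)\le C(1+W(0)+Z_\varepsilon(t))$ on every path. In particular, the network is stable for all stationary ergodic traffic with loads $\rho$.*

*(ii) Suppose (15) fails and reports are instantaneous, that is, $\hat A_j=A_j$. For every $\alpha>0$ there are starting times for the cycles, and deterministic traffic with rates at most $\rho_j+\alpha$, under which the backlog grows linearly.*

*Proof.* (i) Take fluid limits with input $\rho$ as in Section 4.2.1, with $\eta=0$. Include the number of cycles of each wavelength $l$ and its cumulative grants to each ONU $j$. Let $\varphi_l$ and $g_{jl}$ be their limiting rates. Then

$$S^l\varphi_l+\sum_jg_{jl}=1,\qquad0\le g_{jl}\le d_{jl}\varphi_l . \tag{16}$$

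In particular $\varphi_l>0$. The proof of Lemma 2(b) gives $g_{jl}=d_{jl}\varphi_l$ if $\bar W_j>0$, and $\sum_lg_{jl}=\rho_j$ if $\bar W_j=0$.

Put $p_{jl}=g_{jl}/(d_{jl}\varphi_l)$, with $p_{jl}=1$ when $d_{jl}=0$. Then $\bar G_j'=\theta_j(p)$. Whenever $\bar W>0$, the matrix $p$ lies in the compact set $\mathcal P$ of matrices that have a full row and satisfy $\theta_j(p)=\rho_j$ for every row $j$ that is not full. By compactness and Lemma 4, it suffices to prove that $\sum_j\theta_j(p)>\rho(E)$ on $\mathcal P$.

Fix $p\in\mathcal P$. For $z\in[0,1]^N$, let $p^z$ be $p$ with row $j$ multiplied by $z_j$. Among the $z$ with $\theta(p^z)\le\rho$, choose one maximizing $\sum_jz_j$. Raising one row cannot raise the throughput of another. So if $z_j<1$, maximality gives $\theta_j(p^z)=\rho_j$. If $z_j=1$, then (15) shows that row $j$ is not full, and

$$\rho_j=\theta_j(p)\le\theta_j(p^z)\le\rho_j.$$

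Hence $\theta(p^z)=\rho$. By (15), a full row $i$ of $p$ has $z_i<1$. Since some $d_{il}$ is positive, the identity

$$\sum_j\theta_j(p)=L-\sum_l\frac{S^l}{S^l+\sum_kd_{kl}p_{kl}}$$

gives $\sum_j\theta_j(p)>\sum_j\theta_j(p^z)=\rho(E)$.

(ii) Let $p$ have a full row $i$ and satisfy $\theta(p)\le\rho$. Consider the schedule in which every visit of wavelength $l$ to ONU $j$ has grant $p_{jl}d_j$. For almost every choice of starting times of the cycles, no two visits begin together. Let exactly $p_{jl}d_j$ of work arrive at the beginning of each such visit, and give ONU $i$ additional work at rate $\alpha$. The grant rule reproduces this schedule, since the grants of $i$ are already maximal. The arrival rates are at most $\rho_j+\alpha$, and $W_i(t)=\alpha t$. □

Condition (15) can be checked with $N$ linear programs. For each $i$, the constraints (16) must be incompatible with $g_{il}=d_{il}\varphi_l$ for all $l$ and $\sum_lg_{jl}\le\rho_j$ for all $j$.

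For identical round robin lists, (15) is again (1). If program $i$ is feasible, then $\varphi=\sum_l\varphi_l$ satisfies $d_i\varphi\le\rho_i$ and $S\varphi\ge L-\rho(E)$, so (1) fails. Conversely, if (1) fails, the solution of $S\varphi+\sum_j\min(\rho_j,d_j\varphi)=L$ is at most $\max_i\rho_i/d_i$. The matrix $p_{jl}=\min\{1,\rho_j/(d_j\varphi)\}$ then violates (15).

## 6. CONCLUSIONS

The capacity formula for a full availability WDM EPON extends to every configuration of fixed and tunable transmitters, provided missed turns are made up. The hardware enters only through the function $r$. Up to its boundary, the region is the same for all stationary ergodic traffic and all propagation times. On banded networks the scheduler needs only one counter per ONU and never pauses.

Two questions remain. First, our counters retain debts indefinitely, so a lasting change of load may be followed by a long period of compensation. It would be useful to know how much capacity is lost when debts are capped. Second, Proposition 4 rules out a general load-based formula for polling with skipping, but it does not determine the capacity of that rule for a specified traffic law, such as independent Poisson arrivals.
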